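# Changing Only When Wrong: Large Pools of Neurons with Binary Synapses Learn Nonseparable Patterns by Random Flips

Claude

*Autonomous unpublished manuscript*

**A neuron with bounded synapses can learn linearly separable patterns from any initial state if Hebbian plasticity stops once the response is correct. We show that in a pool of voting units, the stopping condition suffices by itself, and linear separability is not needed. A unit may be a synapse, a neuron, or any circuit with finitely many synaptic states. When the majority errs, a few of the units that voted wrongly undergo a random change that ignores the stimulus. We assume that (1) these changes form an irreducible random walk with detailed balance, (2) a randomly configured unit votes equally often for both classes, and (3) only a small fraction of the units is selected per error. We prove that whatever some pool of copies of a unit can classify, every sufficiently large pool learns, from any initial state and in any order of presentation. With one unit selected per error, the required pool size and, with high probability, the number of errors are polynomial in the inverse of a nonlinear separation margin, the mixing time of the walk, and the logarithm of the number of patterns. In particular, a two-layer network with binary synapses learns any labeling of distinct binary patterns that have the same odd number of active inputs, using polynomially many neurons and flips. Up to a polynomial, no other way of scheduling the same random changes does better.**

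## 1 Introduction

Synapses with few stable states overwrite their own past (Amit & Fusi, 1994). Senn and Fusi (2005a, 2005b) showed that a neuron can nevertheless learn with them if changes are rare, excitation is balanced by inhibition, and plasticity stops when the response is right. Their theorem holds from every initial state, as it should for a neuron whose synapses have been shaped by earlier tasks. It is confined, however, to linearly separable patterns. For other patterns they proposed reading out several neurons in parallel. This works on real data (Amit & Mascaro, 2001; Brader, Senn, & Fusi, 2007), but their theorem does not cover it.

Convergence is much less well understood once a network has plastic hidden neurons. Rules that correct the wrong members of a committee are old (Nilsson, 1965) and perform well in experiments (Auer, Burgsteiner, & Maass, 2008; Colombo, Pittorino, & Roveri, 2024). The standard proofs for wide networks use gradients and real weights that stay near a random initial state (Du, Zhai, Póczos, & Singh, 2019; Ji & Telgarsky, 2020). Noisy gradient descent in the mean field limit depends much less on the initial state, but requires real weights and smooth neurons (Chizat, 2022; Nitanda, Wu, & Suzuki, 2022). For rounded weights, Eamaz (2026) proves convergence under a stability condition, using real auxiliary weights with a gaussian initialization. We know of no earlier polynomial bound that covers hidden threshold neurons, binary synapses, and arbitrary initial states together.

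Our starting point is a different reading of the stochastic rule of Senn and Fusi. Each active binary synapse casts a vote, and when the majority is wrong, a few of the wrong voters change state. A voter with two states has only one way to change, so the Hebbian direction of the update adds no information. The rule therefore makes sense for any voter: a neuron, a deep network, or a spiking circuit. A wrong voter simply changes at random. Random change upon failure goes back to Ashby (1952) and appears in local search (Papadimitriou, 1991) and in models of dendritic rewiring (Poirazi & Mel, 2001). The question is whether it can be efficient, since a random flip inside a large unit may damage many patterns without repairing any.

We show that it is efficient, provided that the pool is large, the units are balanced, and the random changes are rare and obey detailed balance. The perceptron convergence theorem then holds for arbitrary units, initial states, and presentation orders. Linear separability is replaced by a margin that is positive whenever the pool can represent the task. For threshold neurons and binary patterns with a fixed odd number of active inputs, this margin is at least inverse polynomial for every labeling.

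The margin is the one that governs learning with random features (Rahimi & Recht, 2008). We also prove that it cannot be avoided. When it is small, even a supervisor who decides which unit changes at which time needs many units or many changes.

## 2 The Model

**2.1 Network Model.** The network is a pool of $M$ units. Unit $i$ has a synaptic state $w_i$ in a finite set $\Omega_i$ and responds to a pattern $\xi$ with a vote $\phi_i(w_i,\xi)\in\{-1,0,1\}$. A zero vote means that the pattern does not reach the unit, and we assume that $|\phi_i(w,\xi)|$ does not depend on $w$. The response of the pool is the sign of

$$h(\xi)=\frac1M\sum_{i=1}^M\phi_i(w_i,\xi). \tag{2.1}$$

Each $\Omega_i$ carries an equilibrium distribution $\pi_i$ (see section 2.3). We write $\langle u\rangle$ for the mean of a function $u$ on $\Omega_i$ under $\pi_i$. The units are assumed to be *balanced*: $\langle\phi_i(\cdot,\xi)\rangle=0$ for every training pattern.

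Three examples will be useful, all with uniform $\pi_i$.

- A *synapse* $J_i\in\{0,1\}$ with input $\xi_i\in\{0,1\}$ votes $(2J_i-1)\xi_i$.
- A *neuron* with $N$ binary synapses and global inhibition $1/2$ votes
$$\phi(J,\xi)=\operatorname{sgn}\sum_{j=1}^N\left(J_j-\tfrac12\right)\xi_j. \tag{2.2}$$
It is balanced on binary patterns with an odd number of active inputs.
- A *circuit* is any device with binary synapses and a deterministic output $\pm1$. It becomes balanced if one further binary synapse sets the sign of its vote.

**2.2 Training Protocol.** There are $p$ patterns $\xi^\mu$ with labels $y^\mu=\pm1$, presented one at a time. The next pattern may be chosen with full knowledge of the past, including all synaptic states, but without knowledge of future random events. The initial state is arbitrary.

**2.3 Synaptic Dynamics.** Pattern $\mu$ triggers an *update* if $y^\mu h(\xi^\mu)\le\delta_\circ$, where $\delta_\circ\ge0$ is the learning margin. Otherwise nothing changes. At an update, each unit is selected with probability $q$. We allow two schemes: the units are selected independently, or exactly one is selected uniformly, in which case $q=1/M$.

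A selected unit that voted wrongly, $y^\mu\phi_i=-1$, takes one step of a Markov chain $P_i$ on $\Omega_i$, independently of the other units. All remaining units keep their states. The chain does not depend on the pattern or its label. We assume that it is irreducible and obeys detailed balance with respect to $\pi_i$. In the three examples, a step flips one uniformly chosen synapse of the unit. For single synapses, this is the stochastic rule of Senn and Fusi with binary inputs, inhibition $1/2$, threshold zero, and equal rates of potentiation and depression.

We call $\tau\ge1$ a *mixing time* if for every unit and every function $u$ on its states,

$$u-P_iu\le1\ \text{ everywhere}\quad\Longrightarrow\quad u\le\langle u\rangle+\tau\ \text{ everywhere}. \tag{2.3}$$

This holds if, from every start $w$, the walk $X_k$ has a possibly randomized stopping time $\sigma$ with $\mathbb E\sigma\le\tau$ and $X_\sigma\sim\pi_i$, as in Lovász and Winkler (1995). Indeed, optional stopping then gives

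$$u(w)-\langle u\rangle=\mathbb E\sum_{k<\sigma}(u-P_iu)(X_k)\le\tau .$$

A finite $\tau$ always exists, since one can draw a target from $\pi_i$ and stop on reaching it.

For flips among $N$ synapses we may take $\tau=N(1+\ln N)$. To see this, note that $u-Pu\le1$ implies the same inequality for the chain $(I+P)/2$. That chain redraws a random synapse by a fair coin. It is uniform once all synapses have been redrawn, which takes at most $N(1+\ln N)$ steps on average.

## 3 Results

**3.1 Whatever a Pool Can Classify, a Large Pool Learns.** We say that the patterns have *margin* $\epsilon>0$ if there are functions $S_i$ on $\Omega_i$ with

$$\frac1M\sum_i\langle S_i^2\rangle\le1,\qquad \frac{y^\mu}{M}\sum_i\big\langle S_i\,\phi_i(\cdot,\xi^\mu)\big\rangle\ge\epsilon\quad\text{for all }\mu. \tag{3.1}$$

Necessarily $\epsilon\le1$. For single synapses, equation 3.1 is linear separability with threshold zero. For copies of one unit, the best margin does not depend on $M$. It is positive as soon as some number of copies, in some state, classifies all patterns correctly (theorem 3).

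Our main result (theorem 1) states that if $\delta_\circ\le\epsilon^2/10$, $q\le\epsilon^2/20$, and

$$M\ \ge\ M_\circ=1.5\cdot10^5\;\tau^2\,\epsilon^{-6}\ln(2p), \tag{3.2}$$

then fewer than

$$n_\circ=\left\lceil\frac{30\,\tau}{q\,\epsilon^2}\right\rceil \tag{3.3}$$

updates ever occur, except with probability at most $\exp(-M\epsilon^2/(240\tau))$. With cyclic presentation, all patterns are then classified correctly after $n_\circ$ cycles.

The architecture of a unit and its number of states enter these bounds only through $\epsilon$ and $\tau$. If one unit is selected per error and $\delta_\circ=0$, the rule has no parameter to tune, because the condition on $q$ follows from equation 3.2.

**3.2 Sketch of the Proof.** Consider identical units that always vote, with $\delta_\circ=0$. Suppose first that the updates were triggered by patterns with fixed frequencies, and let $e(w)$ be the fraction of them on which state $w$ is wrong. A unit would stay in $w$ for a time proportional to $1/e(w)$. The fraction of wrong votes would thus be the harmonic mean $1/\langle1/e\rangle$. This is below the arithmetic mean $\langle e\rangle=1/2$ unless $e$ is constant, which a positive margin excludes. Yet at every update, at least half of the votes are wrong. Errors therefore cannot persist in a steady state.

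This argument is heuristic, since the errors change with the pool and an adversary may try to drive it around a cycle. To exclude cycles, let $r$ be the density of the units relative to $\pi$, let $c$ indicate the states that are wrong on the current pattern, and put $A=I-P$. On average, an update changes $r$ by $-qA(cr)$. We measure the distance from $r$ to the target density $g=1+\epsilon S$ by

$$D(r)=\tfrac12\big\langle(r-g)\,A^{-1}(r-g)\big\rangle .$$

In this norm the random walk cancels. With $f=(1+g)/2$, the change of $D$ to first order in $q$ is

$$-q\,\langle c\,r(r-g)\rangle\ \le\ -q\,\big(\langle cr\rangle-\langle cf^2\rangle\big). \tag{3.4}$$

The update condition gives $\langle cr\rangle\ge1/2$, and the margin gives $\langle cf^2\rangle\le1/2-\epsilon^2/4$. Every update thus brings $r$ closer to $g$. Taking a target near equilibrium, so that forgetting is of second order, is the idea of Senn and Fusi (2005a). The norm is that of the duality method for diffusion equations (Pierre & Schmitt, 1997).

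Two difficulties remain. The pool may start in a single state, at an exponentially large distance from $g$. It also has far fewer units than there are states, so it is never close to its mean density. This contrasts with the use of duality for particle systems by Bansaye, Moussa, and Muñoz-Hernández (2021), which has many particles per site.

We address both difficulties by turning equation 3.4 into a potential for a single unit whose range is only $3\tau$ (lemma 1). The potential depends on future patterns, which the adversary chooses after seeing the noise. We therefore build it from a random subsample of these patterns. The subsample carries too little information to exploit the fluctuations of a large pool.

**3.3 A Two-Layer Network Learns Arbitrary Classes of Binary Patterns.** Let the units be the neurons of equation 2.2, and let the $p$ patterns be distinct, with exactly $K$ active inputs each, $K$ odd. Theorem 2 shows that every labeling has margin $(2Kp)^{-1/2}$, however correlated the patterns are.

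Consider then the following rule: *when the majority is wrong or tied, pick a neuron at random, and if it voted wrongly, flip one of its synapses at random.* With $\tau=N(1+\ln N)$, a pool of $M=O(\tau^2K^3p^3\ln 2p)$ neurons learns the patterns with high probability in $O(\tau KpM)$ flips. It does so even if all synapses start at zero. Some polynomial dependence on $p$ is unavoidable, since representing all $2^p$ labelings requires $MN\ge p$.

Any input $x\in\{0,1\}^\ell$ can be put in this form by presenting $x$, its complement, and one or two constantly active inputs. Structured tasks then need no polynomial dependence on $p$. For instance, a disjunction of $m$ distinct conjunctions of at most $d$ literals is the sign of twice their sum minus one. Multiplying the monomials of even degree by a constant input, theorem 2 gives a margin with $\epsilon^{-2}=2K^{d+1}(4m+1)$. For fixed $d$, such a function is learned exactly on all $2^\ell$ inputs, with a number of neurons and errors polynomial in $\ell$.

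**3.4 Conflicting Patterns Do Limited Harm.** Suppose that some of the patterns have margin $2\epsilon$, while the others are arbitrary and may contradict them. Choose the parameters as in section 3.1. If the other patterns are presented at most $b$ times in total, fewer than $\max\{n_\circ,\lceil2b/\epsilon\rceil\}$ updates occur, with the same probability as before. This follows from the second part of theorem 1.

**3.5 A Supervisor Could Not Do Much Better.** Imagine a supervisor who knows all patterns and states, and who decides which unit takes its next random step. Suppose that with $M'$ copies of a unit, started at equilibrium, and at most $F$ steps per copy, the supervisor reaches a correct state with probability at least $1/2$. Theorem 3 then gives a margin of at least $1/(M'\sqrt{2(F+1)})$.

Our rule, with one unit selected per error, therefore solves the same task from every initial state. The pool size and number of errors it needs are polynomial in $M'$, $F$, $\tau$, and $\ln 2p$.

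## 4 Discussion

**4.1 Forgetting Replaces Random Initialization.** A fixed random hidden layer with a trained readout solves the same class of tasks (Rosenblatt, 1962; Rahimi & Recht, 2008). Voting among randomly generated and then selected classifiers is a related method (Ji & Ma, 1997). We do not claim a larger class. Those methods, however, rely on a store of random weights that is protected from plasticity. Here every synapse may change, and the readout is an unweighted vote. The errors themselves regenerate the diversity of the units. No earlier task and no corruption of the synaptic states can therefore impair the guarantee for the next task.

**4.2 Two Signals Control Plasticity.** A unit needs to know that the pool has erred and that its own vote was wrong. The first signal could be neuromodulatory, a possibility raised by Senn and Fusi (2005a). The second requires only the unit's output and the label. A synapse needs no knowledge of its own contribution, which is why the depth and dynamics of the unit play no role in the proof.

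**4.3 Limits of the Result.** The constants are large, and we do not claim that the exponent in equation 3.2 is optimal. The guaranteed majority is narrow, of order $\epsilon^2$, so the readout must resolve small deviations from balance. The proof also needs a shared stopping signal and a random walk that is independent of the pattern. It does not establish convergence for pools of neurons that each follow a Hebbian rule with their own stopping condition.

## Appendix

**A.1 Convergence Theorem for Pools of Arbitrary Units.** The assumptions of section 2 are in force throughout the appendix.

**Theorem 1.** *Let the $p$ labeled patterns have margin $\epsilon>0$, and let $\tau$ be a mixing time. Suppose that $0\le\delta_\circ\le\epsilon^2/10$, $0<q\le\epsilon^2/20$, and $M\ge M_\circ$. Then for either selection scheme, any initial state, any presentation protocol, and any integer $n\ge30\tau/(q\epsilon^2)$,*

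$$\Pr(\text{at least }n\text{ updates occur})\le\exp\left(-\frac{qnM\epsilon^4}{7200\,\tau^2}\right)\le\exp\left(-\frac{M\epsilon^2}{240\,\tau}\right). \tag{A.1}$$

*Suppose instead that only a nonempty subset of the patterns is known to have a margin, namely $2\epsilon$. Then the same bound holds for the event that at least $n$ updates occur and at most $\epsilon n/2$ of the first $n$ are triggered by patterns outside this subset.*

Letting $n\to\infty$ in equation A.1 shows that learning stops almost surely.

We begin with a single unit and drop its index. By detailed balance, $A=I-P$ is self-adjoint for the scalar product $\langle uv\rangle$, with spectrum in $[0,2]$. By irreducibility, it has an inverse $A^{-1}$ on the functions of mean zero. For $\beta>0$, applying equation 2.3 to $-A^{-1}x/\beta$ gives

$$\langle x\rangle=0,\quad x\ge-\beta\quad\Longrightarrow\quad A^{-1}x\ge-\beta\tau. \tag{A.2}$$

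**Lemma 1.** *Let $0<q_\circ<1$, and let $c_0,\dots,c_{n-1}:\Omega\to[0,1]$ be arbitrary. Define $u^n=0$ and, backward in time,*

$$\tilde u^t=u^{t+1}+q_\circ c_t\,(1-Au^{t+1}),\qquad u^t=\max\{\tilde u^t,\ \langle\tilde u^t\rangle-2\tau\}. \tag{A.3}$$

*Then $\max u^t-\min u^t\le3\tau$ for all $t$. Moreover, for every $f$ with $\langle f\rangle=1$ and $|f-1|\le1/2$,*

$$\max u^0\le\frac{q_\circ}{1-q_\circ}\sum_{t<n}\langle c_tf^2\rangle+\frac{3\tau}2. \tag{A.4}$$

One can read $u^t$ as the expected number of future steps of a unit that moves with probability $q_\circ c_t$ and may also buy a fresh equilibrium state at the price $2\tau$. These purchases are a device of the proof and do not occur in the learning rule.

**Proof of Lemma 1.**

*The potential has a small range.* We show by backward induction that $Au^t\le1$. This holds for $t=n$. If $d=1-Au^{t+1}\ge0$, then

$$1-A\tilde u^t=(1-q_\circ c_t)\,d+q_\circ P(c_td)\ge0 .$$

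Hence $\tilde u^t\le1+P\tilde u^t\le1+Pu^t$. The constant $\langle\tilde u^t\rangle-2\tau$ is at most $Pu^t$, so $u^t\le1+Pu^t$, as claimed.

Equation 2.3, applied to $\tilde u^t$, now places $u^t$ between $\langle\tilde u^t\rangle-2\tau$ and $\langle\tilde u^t\rangle+\tau$. Applied to $u^0$, it gives

$$\max u^0\le\langle u^0\rangle+\tau. \tag{A.5}$$

*The mean potential is a sum along densities.* Put $r_0=1$. Given $r_t$, let $k_t$ equal $r_t$ where $\tilde u^t<\langle\tilde u^t\rangle-2\tau$, and zero elsewhere. Define

$$a_t=r_t-k_t+\langle k_t\rangle,\qquad r_{t+1}=a_t-q_\circ A(c_ta_t)=(1-q_\circ c_t)a_t+q_\circ P(c_ta_t).$$

All $r_t$ and $a_t$ are nonnegative with mean one. By equation A.3 and self-adjointness,

$$\langle r_tu^t\rangle=\langle a_t\tilde u^t\rangle-2\tau\langle k_t\rangle=\langle r_{t+1}u^{t+1}\rangle+q_\circ\langle c_ta_t\rangle-2\tau\langle k_t\rangle .$$

Summing over $t$ yields

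$$\langle u^0\rangle=\sum_{t<n}\big(q_\circ\langle c_ta_t\rangle-2\tau\langle k_t\rangle\big). \tag{A.6}$$

*The distance to the target controls this sum.* Let $g=2f-1$, so that $\langle g\rangle=1$ and $0\le g\le2$. Define $D(r)=\frac12\langle(r-g)A^{-1}(r-g)\rangle\ge0$. Equation A.2 applied to $\pm(g-1)$ gives $|A^{-1}(g-1)|\le\tau$, and hence $D(r_0)\le\tau/2$.

The function $x_t=(a_t+r_t)/2-g$ has mean zero and is at least $-2$. Since $A^{-1}x_t$ has mean zero, equation A.2 gives

$$D(a_t)-D(r_t)=\langle(a_t-r_t)A^{-1}x_t\rangle=-\langle k_tA^{-1}x_t\rangle\le2\tau\langle k_t\rangle. \tag{A.7}$$

Next, using $\|A\|\le2$ and $c_t^2\le c_t$, and then completing the square,

$$\begin{aligned}
D(r_{t+1})-D(a_t)&=-q_\circ\langle c_ta_t(a_t-g)\rangle+\tfrac12q_\circ^2\langle c_ta_t\,A(c_ta_t)\rangle\\
&\le q_\circ\big\langle c_t\big(-a_t+2fa_t-(1-q_\circ)a_t^2\big)\big\rangle\\
&\le-q_\circ\langle c_ta_t\rangle+\frac{q_\circ}{1-q_\circ}\langle c_tf^2\rangle .
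\end{aligned} \tag{A.8}$$

Adding equations A.7 and A.8 over all $t$ and inserting equation A.6, we obtain

$$0\le D(r_n)\le\frac\tau2-\langle u^0\rangle+\frac{q_\circ}{1-q_\circ}\sum_{t<n}\langle c_tf^2\rangle .$$

Together with equation A.5, this proves equation A.4. ∎

**Proof of Theorem 1.**

*A bounded solution vector.* For families $S=(S_i)$ of functions on the $\Omega_i$, use the scalar product $(S,S')=\frac1M\sum_i\langle S_iS_i'\rangle$. Put $\psi_i^\mu=y^\mu\phi_i(\cdot,\xi^\mu)$, and let $V$ be the point of smallest norm in the convex hull of $\psi^1,\dots,\psi^p$.

Equation 3.1 implies $\|V\|\ge\epsilon$, and minimality implies $(V,\psi^\mu)\ge\|V\|^2$ for all $\mu$. Thus $S=V/\|V\|$ satisfies equation 3.1, and in addition $\langle S_i\rangle=0$ and $|S_i|\le1/\epsilon$. The functions $f_i=1+\epsilon S_i/2$ are therefore admissible in lemma 1.

Let $c_i^\mu=(|\psi_i^\mu|-\psi_i^\mu)/2$ be the indicator of a wrong vote. The number $\bar c^\mu=\frac1{2M}\sum_i|\psi_i^\mu|$ is at most $1/2$ and does not depend on the states. Expanding $f_i^2$ and using balance,

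$$\frac1M\sum_i\langle c_i^\mu f_i^2\rangle\le\bar c^\mu-\frac\epsilon2(S,\psi^\mu)+\frac{\epsilon^2}4\le\bar c^\mu-\frac{\epsilon^2}4. \tag{A.9}$$

On the other hand, whenever pattern $\mu$ triggers an update,

$$\frac1M\sum_ic_i^\mu(w_i)=\bar c^\mu-\tfrac12y^\mu h(\xi^\mu)\ge\bar c^\mu-\frac{\epsilon^2}{20}. \tag{A.10}$$

*Counting time in updates.* Let $\mu_t$ be the pattern that triggers update $t=0,\dots,n-1$, and let $w_i^t$ be the states just before it. If fewer than $n$ updates ever occur, complete the sequence by forced updates with pattern 1. Condition on any private randomness of the protocol. Then $\mu_t$ is determined by the random choices made at earlier updates.

For an array $u=(u_i^t)$ of functions, define

$$L(u)=\sum_{t<n}\sum_i\Big[u_i^{t+1}(w_i^{t+1})-u_i^{t+1}(w_i^t)+q\,\big(c_i^{\mu_t}A_iu_i^{t+1}\big)(w_i^t)\Big]. \tag{A.11}$$

On every realization, $L$ is linear in $u$. If $u$ is deterministic, each bracket has conditional mean zero given the past.

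*Potentials for subsampled sequences.* Put $T=qn$, $q_\circ=\epsilon^2/20$, and $\kappa=q/q_\circ\le1$. Consider sequences $s\in\{0,1,\dots,p\}^n$, where $0$ is a blank with $c_i^0=0$. Write $|s|$ for the number of nonblank entries. Let $u(s)$ be the deterministic array obtained by applying equation A.3 to each unit with $c_t=c_i^{s_t}$.

Now fix a realization of the learning process. Let $\nu$ be the distribution of $s$ with independent entries such that $s_t=\mu_t$ with probability $\kappa$ and $s_t=0$ otherwise. Set $v=\sum_s\nu(s)u(s)$. Under $\nu$, the entry $s_t$ is independent of $u^{t+1}(s)$. Averaging $u^t\ge\tilde u^t$ therefore gives

$$v_i^t\ge v_i^{t+1}+q\,c_i^{\mu_t}\,(1-A_iv_i^{t+1}).$$

When this is inserted into equation A.11, the sum telescopes. Since $v^n=0$,

$$L(v)\ge q\sum_{t<n}\sum_ic_i^{\mu_t}(w_i^t)-\sum_iv_i^0(w_i^0). \tag{A.12}$$

*Persistent errors force a large fluctuation.* Suppose that none of the $n$ updates is forced, and let $\bar c=\frac1n\sum_t\bar c^{\mu_t}$. By equation A.10, the first term in equation A.12 is at least $MT(\bar c-\epsilon^2/20)$. Averaging equation A.4 under $\nu$ and using equation A.9 bounds the second:

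$$\sum_iv_i^0(w_i^0)\le MT\,\frac{\bar c-\epsilon^2/4}{1-q_\circ}+\frac{3\tau M}2\le MT\left(\bar c-\frac{\epsilon^2}4+\frac{\epsilon^2}{20}+\frac{\epsilon^2}{20}\right).$$

The last step uses $\bar c\le1/2\le1-q_\circ$ and $T\ge30\tau/\epsilon^2$. We conclude that

$$L(v)\ge MT\epsilon^2/10. \tag{A.13}$$

*Large fluctuations are unlikely.* Let $\lambda=\epsilon^2/(60\tau)\le1$ and fix $s$. By lemma 1, the increments

$$d_i=\frac{u_i^{t+1}(s)(w_i^{t+1})-u_i^{t+1}(s)(w_i^t)}{3\tau}$$

lie in $[-1,1]$. They vanish unless unit $i$ is selected. Write $\mathbb E_t$ for expectation given the past. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_t\exp\Big(\lambda\sum_i(d_i-\mathbb E_td_i)\Big)\le e^{\lambda^2qM}.$$

For independent selection, this follows unit by unit from $\mathbb E_td_i^2\le q$. For the selection of a single unit, it follows from $|\sum_id_i|\le1=qM$. Iterating over $t$ gives

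$$\mathbb E\exp\left(\frac{\lambda}{3\tau}L(u(s))-\lambda^2MT\right)\le1. \tag{A.14}$$

We pass from fixed $s$ to the random distribution $\nu$ by a change of measure, as in PAC-Bayesian bounds for martingales (Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, & Auer, 2012). Let $\nu_0$ be the fixed distribution with independent entries, each blank with probability $1-\kappa$ and otherwise uniform on $\{1,\dots,p\}$. By equation A.14, the variable

$$Y=\sum_s\nu_0(s)\exp\left(\frac{\lambda}{3\tau}L(u(s))-\lambda^2MT\right)$$

has mean at most one.

On the support of $\nu$ we have $\nu_0(s)=p^{-|s|}\nu(s)$, and the mean of $|s|$ under $\nu$ is $\kappa n=20T/\epsilon^2$. Jensen's inequality and the linearity of $L$ give, on every realization,

$$\ln Y\ge\frac\lambda{3\tau}L(v)-\lambda^2MT-\frac{20T}{\epsilon^2}\ln p .$$

When equation A.13 holds, the first term is at least $2\lambda^2MT$. The condition $M\ge M_\circ$ implies $20\epsilon^{-2}\ln p\le\lambda^2M/2$. Thus the occurrence of $n$ updates implies $\ln Y\ge\lambda^2MT/2$. Markov's inequality now gives equation A.1.

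*Conflicting patterns.* For the second statement, construct $S$ from the subset with margin $2\epsilon\le1$. Again $\langle S_i\rangle=0$ and $|S_i|\le1/\epsilon$. We have $(S,\psi^\mu)\ge2\epsilon$ on the subset and $(S,\psi^\mu)\ge-1$ elsewhere. On the event in question,

$$\frac1n\sum_{t<n}(S,\psi^{\mu_t})\ge2\epsilon-\frac\epsilon2(1+2\epsilon)\ge\epsilon .$$

Hence equation A.9 holds on average over the updates. It was used only in this form, so the rest of the proof is unchanged. ∎

**A.2 Margins for Threshold Neurons.** For $B\subseteq\{1,\dots,N\}$, write $\xi_B=\prod_{j\in B}\xi_j$.

**Theorem 2.** *Let the units be the neurons of equation 2.2, with uniform equilibrium. Let $\xi^1,\dots,\xi^p\in\{0,1\}^N$ be distinct, each with exactly $K$ active inputs, $K$ odd.*

*(a) Every labeling has margin $(2Kp)^{-1/2}$.*

*(b) Suppose that $y^\mu\sum_B\alpha_B\xi_B^\mu\ge1$ for all $\mu$, where $B$ ranges over sets of odd size at most $d$ and $\sum_B\alpha_B^2\le W^2$. Then the patterns have margin $(2K^dW^2)^{-1/2}$.*

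**Proof.** Put $\chi_B(J)=\prod_{j\in B}(2J_j-1)$. These functions are orthonormal. The vote is the majority of the $K$ signs $2J_j-1$ with $\xi_j=1$. The Fourier expansion of majority (O'Donnell, 2014, theorem 5.19) states that for $|B|=k\le K$ odd,

$$\langle\chi_B\,\phi(\cdot,\xi)\rangle=m_k\,\xi_B,\qquad |m_k|=\frac{\binom{(K-1)/2}{(k-1)/2}}{\binom{K-1}{k-1}}\;2^{1-K}\binom{K-1}{(K-1)/2}.$$

The bound $4^{-j}\binom{2j}{j}\ge(4j+2)^{-1/2}$ gives $|m_1|=|m_K|\ge(2K)^{-1/2}$. Since $|m_{k+2}/m_k|=k/(K-k-1)\ge1/K$, we also have $m_k^2\ge1/(2K^k)$.

For part a, let $B_\mu$ be the set of active inputs of $\xi^\mu$, and give every unit the function

$$S=\operatorname{sgn}(m_K)\,p^{-1/2}\sum_\mu y^\mu\chi_{B_\mu}.$$

It has norm one. No $B_\mu$ is contained in another, so $y^\mu\langle S\phi(\cdot,\xi^\mu)\rangle=|m_K|/\sqrt p$.

For part b, discard the sets with more than $K$ elements, for which $\xi_B^\mu=0$. The function $R=\sum_B\alpha_B\chi_B/m_{|B|}$ satisfies $y^\mu\langle R\phi(\cdot,\xi^\mu)\rangle\ge1$ and $\langle R^2\rangle\le2K^dW^2$. Normalizing $R$ gives the claim. ∎

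**A.3 Necessity of the Margin.** Let $\epsilon_*$ be the largest margin of the patterns, or zero if they have none. A state of the pool is *correct* if $y^\mu h(\xi^\mu)>0$ for all $\mu$.

**Theorem 3.** *(a) If the pool has a correct state, then $\epsilon_*>0$. For copies of one unit, $\epsilon_*$ does not depend on $M$.*

*(b) Let each unit start in its equilibrium distribution and take at most $F$ steps of its chain, at times chosen by an arbitrary supervisor. The probability that the pool ever reaches a correct state is at most $M^2(F+1)\epsilon_*^2$.*

**Proof.** Let $V$ be the point of smallest norm in the convex hull of the $\psi^\mu$. The first step in the proof of theorem 1 shows that $\epsilon_*=\|V\|$. For copies of one unit, all components of a convex combination are equal, so this norm does not depend on $M$.

In a correct state, the integers $\sum_i\psi_i^\mu(w_i)$ are all at least one. Hence $\sum_iV_i(w_i)\ge1$, which proves part a. By the Cauchy-Schwarz inequality, it also gives $\sum_iV_i(w_i)^2\ge1/M$.

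For part b, draw the walk $X_0^i,\dots,X_F^i$ of each unit in advance. Each $X_k^i$ has distribution $\pi_i$, and the supervisor only decides how far each unit has advanced. A correct state can therefore be reached only if

$$\sum_i\sum_{k=0}^FV_i(X_k^i)^2\ge\frac1M .$$

The left side has mean $M(F+1)\epsilon_*^2$, and Markov's inequality completes the proof. ∎
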